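\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\alg}{\texttt{RL-CMDP}}

\title{Online Selection of Diverse Committees:\\ A Short Proof of the Learning Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee recruited from a stream of volunteers should fill up quickly and match demographic targets. Do, Atif, Lang and Usunier showed that their optimistic algorithm \alg{} achieves both goals without knowing the distribution of the volunteers. We give a short proof of their theorem, for the same algorithm and the same confidence radius. One application of the Azuma--Hoeffding inequality places the table of decisions close, in $\ell_1$, to a fractional plan that is exactly proportional and recruits at least at the optimal rate. The bounds on regret, constraint violations and representation loss are three inner products with this difference. They come with explicit constants and hold at all horizons simultaneously.
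\end{abstract}

\section{Introduction}

The organisers of a citizens' assembly want each gender, age group and region to hold a prescribed share of the seats. When volunteers arrive one by one and need an immediate answer, meeting these targets means turning some of them away, which lengthens the recruitment. Whom to turn away depends on the distribution of the volunteers, and this may have to be learnt along the way.

\citet{do} proposed the algorithm \alg{} for this problem. Their main theorem states that, after $T$ volunteers, its regret and its constraint violations are of order $\sqrt{T}$ and its representation loss is of order $1/\sqrt{T}$, up to logarithms. Their proof intersects three good events: one from an $\ell_1$-deviation inequality for empirical distributions, and two from martingale bounds. It then uses a summation lemma over episodes, once for the rewards and once more for the constraints. Finally, it divides the violations by a lower bound on the committee size.

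We prove the theorem from a single inequality about a single object, the table that counts how often each type of volunteer has been accepted and rejected. Three observations shorten the argument.
\begin{enumerate}
\item \emph{One event is enough.} The radius used by \alg{} is wide enough to control the whole table. The validity of the confidence sets is obtained by adding its two columns, and needs no probabilistic argument of its own.
\item \emph{One comparison is enough.} We compare the table with the sum of the algorithm's optimistic plans, step by step. There is no sum over episodes, and no separate analysis for rewards and constraints.
\item \emph{The committee size is not needed as a denominator.} If a constraint is centred at the achieved share rather than at the target, the representation loss is divided by the \emph{planned} size. Optimism bounds this size from below with no error term.
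\end{enumerate}
The only result we use without proof is the scalar Azuma--Hoeffding inequality.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:learn} presents the algorithm and its guarantees, and Section~\ref{sec:conclu} concludes. The complete proof is in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

\paragraph{Diverse committees}
Matching target shares on several attributes is studied offline by \citet{lang}, and for sortition by \citet{flanigan}. The online model, the algorithm and the rates proved here are all due to \citet{do}. Theirs is the only proof of the theorem that we know of. We keep its use of optimism and its split of the error into sampling noise and estimation error, but we invoke none of its lemmas.

\paragraph{Optimism in reinforcement learning}
\alg{} descends from UCRL2 \citep{jaksch} and OptCMDP \citep{efroni}. The confidence sets of UCRL2 and \alg{} are justified by the inequality of \citet{weissman} for i.i.d.\ samples. Our Lemma~\ref{lem:table} borrows the classical union bound behind that inequality. The difference is that we apply it to the dependent sequence of candidate--decision pairs, so that it also replaces the martingale events. Using a doubling rule to sum confidence radii over steps instead of episodes is a known device; see for instance \citet{ouyang}.\footnote{The summation lemma of \citet[Lemma~4]{do} is argued without the doubling rule, although some bound on episode lengths is necessary. With that rule, Lemma~19 of \citet{jaksch} gives the required estimate with constant $1+\sqrt2$ in place of $2$, so their rates are unaffected.}

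\paragraph{Vector-valued objectives}
For bandits with concave rewards and convex constraints, \citet{agrawal} control the objective and the constraints together, through the distance between realised and optimistic average outcomes. \citet{rosenberg} similarly compare true and optimistic occupation measures in episodic MDPs. Our comparison of the table with the plan follows this idea. We use the $\ell_1$ norm because it controls all bounded test functions at once, including the data-dependent one that gives the representation loss.

\section{Formal setting}\label{sec:model}

\subsection{Problem definition}

A candidate is a vector $x=(x^1,\dots,x^d)$ in $\X=[D_1]\times\dots\times[D_d]$, and we write $m=|\X|$. Value $j$ of feature $i$ has a target share $\rho^i_j\in(0,1)$, with $\sum_j\rho^i_j=1$. Candidates $x_1,x_2,\dots$ are drawn independently from an unknown distribution $p$ with full support. On seeing $x_t$, the agent accepts ($a_t=1$) or rejects ($a_t=0$).

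Let $C_T$ be the multiset of candidates accepted in the first $T$ steps, and let $\lambda^i_j(C_T)$ be the fraction of them with $x^i=j$. If $C_T$ is empty, this fraction may be given any value in $[0,1]$. The \emph{representation loss} is $\|\lambda(C_T)-\rho\|_\infty$.

\subsection{Policies and regret}

A \emph{policy} $\pi$ takes action $a$ on candidate $x$ with probability $\pi(x,a)$. For a distribution $q$ on $\X$, put $(q\otimes\pi)(x,a)=q(x)\pi(x,a)$. We treat functions on $\X\times\{0,1\}$ as vectors with the usual inner product. The reward and the constraint functions are
\[
r(x,a)=a,\qquad \xi^i_j(x,a)=a\,\big(\mathbf 1_{\{x^i=j\}}-\rho^i_j\big).
\]
A vector $\mu$ is \emph{proportional} if $\langle\xi^i_j,\mu\rangle=0$ for all $i,j$. The optimal selection rate is
\[
g^*=\max_\pi\big\{\langle r,p\otimes\pi\rangle : p\otimes\pi\text{ is proportional}\big\}.
\]
It is positive, since one may accept $x$ with probability $\varepsilon\prod_i\rho^i_{x^i}/p(x)$ for a small $\varepsilon>0$. The \emph{performance regret} and the \emph{cost of constraint violations} are
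\[
R(T)=g^*T-\sum_{t=1}^T r(x_t,a_t),\qquad
R^c(T)=\max_{i,j}\Big|\sum_{t=1}^T\xi^i_j(x_t,a_t)\Big|.
\]

\section{$p$ is unknown: guarantees for the optimistic strategy}\label{sec:learn}

Fix $\delta\in(0,1)$, and let $n_s(x)$ count the occurrences of $x$ among $x_1,\dots,x_s$. For $s\ge1$, the confidence radius and the confidence set are
\[
\beta_s=\sqrt{\frac{2m\log\big(6m\,s(s+1)/\delta\big)}{s}},\qquad
B_s=\big\{q\in\Delta(\X):\|q-n_s/s\|_1\le\beta_s\big\}.
\]
We set $B_0=\Delta(\X)$, the set of all distributions on $\X$.

\alg{} works in episodes. An episode that begins after $s$ steps first computes a solution $(\tilde p,\pi)$ of
\begin{equation}\label{eq:opt}
\max_{\tilde p\in B_s,\ \pi}\big\{\langle r,\tilde p\otimes\pi\rangle : \tilde p\otimes\pi\text{ is proportional}\big\}.
\end{equation}
A solution exists, because the feasible set is compact and rejecting everyone is feasible. Ties may be broken by any rule based on the past. The episode plays $\pi$ up to and including the first step $t>s$ with $n_t(x_t)\ge2n_s(x_t)$. In particular, the first episode is the single step $t=1$. For the analysis we let the process run forever. To recruit $K$ people, one stops it at the first time $\tau$ with $|C_\tau|=K$.

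\begin{remark}
This is Algorithm~1 of \citet{do}, with $s=\tau_l-1$ in their notation and with the first step made explicit. Problem~\eqref{eq:opt} is their problem~(4), on which their analysis is also based. In their linear program~(5) for it, the constraint on the slack variables should be read as $\sum_y\beta(y)\le\beta_l$.
\end{remark}

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, \alg{} satisfies, for all $T\ge1$ simultaneously,
\[
R(T)\le7\,T\beta_T,\qquad R^c(T)\le7\,T\beta_T,\qquad
\|\lambda(C_T)-\rho\|_\infty\le\frac{7\beta_T}{g^*}.
\]
In particular, $R(T)$ and $R^c(T)$ are $O\big(\sqrt{|\X|\,T\log(|\X|T/\delta)}\big)$, and the representation loss is $O\big(\frac1{g^*}\sqrt{|\X|\log(|\X|T/\delta)/T}\big)$.
\end{theorem}

The last sentence is Theorem~1 of \citet{do}. The proof, in Appendix~\ref{app:main}, shows that the table of decisions lies within $\ell_1$-distance $7T\beta_T$ of a proportional table with at least $g^*T$ acceptances.

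Because the bounds hold for all $T$ on one event, they apply at the random time $\tau$. This gives guarantees in terms of the committee size.

\begin{corollary}\label{cor:K}
On the event of Theorem~\ref{thm:main}, $\tau$ is finite and $\|\lambda(C_\tau)-\rho\|_\infty\le7\beta_K/g^*$. If $7\beta_K<g^*$, then also $\tau\le K/(g^*-7\beta_K)$.
\end{corollary}

For comparison, the optimal policy for a known $p$ screens $K/g^*$ candidates on average.

\section{Conclusion}\label{sec:conclu}

The three guarantees of \alg{} express one fact: its decisions stay close in $\ell_1$ to its own optimistic plans. This fact follows from one concentration bound and the doubling rule.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the Azuma--Hoeffding inequality in the following form \citep[Lemma~A.7]{cbl}. If $Y_1,\dots,Y_T$ take values in $[-1,1]$ and are adapted to a filtration $(\mathcal F_t)$, then for every $\beta>0$,
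\begin{equation}\label{eq:azuma}
\mathbb P\Big[\sum_{t=1}^T\big(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]\big)>T\beta\Big]\le e^{-T\beta^2/2}.
\end{equation}

Let $(\tilde p_t,\pi_t)$ be the solution of~\eqref{eq:opt} in use at step $t$; it is chosen before $x_t$ is drawn. Define the \emph{table} $c_T$ and the \emph{plan} $\mu_T$ by
\[
c_T(x,a)=\big|\{t\le T:(x_t,a_t)=(x,a)\}\big|,\qquad
\mu_T=\sum_{t=1}^T\tilde p_t\otimes\pi_t.
\]

\begin{lemma}\label{lem:table}
Let $Z_T=c_T-\sum_{t=1}^Tp\otimes\pi_t$. With probability at least $1-\delta$, we have $\|Z_T\|_1\le T\beta_T$ for all $T\ge1$.
\end{lemma}

\begin{proof}
The norm $\|Z_T\|_1$ is the maximum of $\langle\sigma,Z_T\rangle$ over the $4^m$ functions $\sigma:\X\times\{0,1\}\to\{-1,1\}$. Given the past, $Y_t=\sigma(x_t,a_t)$ has mean $\langle\sigma,p\otimes\pi_t\rangle$, so $\langle\sigma,Z_T\rangle$ is the sum in~\eqref{eq:azuma}. Hence
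\[
\mathbb P\big[\|Z_T\|_1>T\beta_T\big]\le4^me^{-T\beta_T^2/2}
=\Big(\frac{4\delta}{6m\,T(T+1)}\Big)^m\le\frac{\delta}{T(T+1)}.
\]
These bounds sum to $\delta$ over $T\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:table} and fix $T$. The rest is deterministic.

Since $Z_s(x,0)+Z_s(x,1)=n_s(x)-sp(x)$, we have $\|n_s-sp\|_1\le\|Z_s\|_1\le s\beta_s$ for $s\geq 1$. So $p$ lies in every $B_s$, and the value of~\eqref{eq:opt} is always at least $g^*$. Summing over steps,
\begin{equation}\label{eq:plan}
\langle r,\mu_T\rangle\ge g^*T,\qquad\langle\xi^i_j,\mu_T\rangle=0\quad\text{for all }i,j.
\end{equation}

\paragraph{Distance to the plan}
Let $2\le t\le T$, and suppose the episode containing $t$ began after $s$ steps, so that $1\le s<t$. This episode did not end before $t$, so $n_{t-1}(x)<2n_s(x)$ for every $x$ seen before $t$. Summing over these $x$ gives $t-1<2s$, that is, $s\ge t/2$. As $p$ and $\tilde p_t$ both lie in $B_s$, and $\sqrt s\,\beta_s$ increases with $s$,
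\[
\|p-\tilde p_t\|_1\le2\beta_s\le2\beta_T\sqrt{2T/t}.
\]
The final bound also holds for $t=1$, where it exceeds $2$. Using $\|p\otimes\pi_t-\tilde p_t\otimes\pi_t\|_1=\|p-\tilde p_t\|_1$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we get
\[
\|c_T-\mu_T\|_1\le\|Z_T\|_1+\sum_{t=1}^T\|p-\tilde p_t\|_1\le(1+4\sqrt2)\,T\beta_T\le7\,T\beta_T.
\]
Thus $|\langle f,\mu_T-c_T\rangle|\le7T\beta_T$ for every $f$ with values in $[-1,1]$. We combine this with~\eqref{eq:plan} for three choices of $f$.

\paragraph{Performance regret}
With $f=r$: \ $R(T)=g^*T-\langle r,c_T\rangle\le\langle r,\mu_T-c_T\rangle\le7T\beta_T$.

\paragraph{Cost of constraint violations}
With $f=\xi^i_j$: \ $R^c(T)=\max_{i,j}|\langle\xi^i_j,\mu_T-c_T\rangle|\le7T\beta_T$.

\paragraph{Representation loss}
Let $\lambda=\lambda^i_j(C_T)$ and $f(x,a)=a\,(\mathbf 1_{\{x^i=j\}}-\lambda)$. Then $\langle f,c_T\rangle=0$ by the definition of $\lambda$, and $f=\xi^i_j+(\rho^i_j-\lambda)\,r$. Therefore
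\[
|\rho^i_j-\lambda|\,g^*T\le|\rho^i_j-\lambda|\,\langle r,\mu_T\rangle=|\langle f,\mu_T-c_T\rangle|\le7\,T\beta_T.
\]
Dividing by $g^*T$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:K}}

\begin{proof}
Theorem~\ref{thm:main} gives $|C_T|\ge T(g^*-7\beta_T)$, which tends to infinity, so $\tau$ is finite. Next, $L_s=\log(6m\,s(s+1)/\delta)$ exceeds $2$, so $L_{s+1}-L_s=\log(1+2/s)\le L_s/s$. This means that $\beta_s^2=2mL_s/s$ is nonincreasing. Since $\tau\ge K$, we have $\beta_\tau\le\beta_K$. At $T=\tau$, the theorem now gives $\|\lambda(C_\tau)-\rho\|_\infty\le7\beta_K/g^*$ and $K\ge\tau(g^*-7\beta_K)$.
\end{proof}

\end{document}
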